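# Stationary Points as a Growth Function for Unbounded Loss Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The two basic results of Statistical Learning Theory, the polynomial bound on the growth function and the uniform convergence theorem, are established for the stationary points of the empirical risk. The loss is any twice continuously differentiable function of $d$ parameters. It may be nonconvex, unbounded, and infinite outside an open set that depends on the example. The $l$ examples receive random weights, which need not differ from one by more than $1/l$.

The expected number of nondegenerate stationary points in any region is shown to be at most $l^{O(d)}$ times the corresponding number for subsamples of size $4d$. For local minima an analogous result holds, and the smallest sufficient subsample size is exactly $d(d+3)/2$. Explicit generalization bounds follow, with no assumption on moments, Lipschitz constants or VC dimension. For every o-minimal loss, including sigmoidal networks and Gaussian mixtures, the expected number of such points is polynomial in $l$.

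## 1 Introduction

Learning problems are commonly solved by Empirical Risk Minimization (ERM). For pattern recognition this method is justified by two facts [2–4]. First, the number of classifications of $l$ points grows polynomially as soon as it falls below $2^l$ at one sample size. Second, this number controls the difference between empirical and expected risk.

Muselli and Ruffino [1] carried the theory over to a loss that is infinite for errors in a region of high reliability. They tolerate such errors on a set of probability below $\tau$, and prove that a finite VC dimension still gives consistency. Their loss has the three values $0$, $1$ and $\infty$. This leaves the question of what should replace the growth function for a general unbounded loss.

Later answers impose additional structure. They require moment or tail conditions together with a complexity bound for the whole class [5, 6], a finite VC dimension for the sets where the loss is finite [7], or convex constraints with an objective that does not depend on the sample [8]. Stationary points of nonconvex risks have been analyzed under tail conditions on gradients and Hessians [9]. For convex losses with bounded subgradients, a random linear perturbation has been used to find nearly stationary points of the expected risk [10]. Without a Lipschitz condition, ERM can fail even for convex losses in two dimensions [11].

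In this paper the growth function is replaced by the number of stationary points of a slightly reweighted empirical risk. We show that this number is controlled by subsamples of size $4d$, and that it controls generalization in turn. Reductions to $O(d)$ examples are familiar when sign patterns are counted [12], because a vertex of an arrangement is determined by $d$ examples. A stationary point depends on all $l$ examples, and without reweighting our counting and generalization bounds are both false.

Several ideas are borrowed. Random weights appear in the weighted likelihood bootstrap [13], and perturbations with bounded densities come from smoothed analysis [14]. Counting zeros through an integral formula is classical [15]. The closest counting result is that of Bürgisser, Ergür and Tonelli-Cueto [16], who bound the expected number of positive zeros of sparse polynomial systems with centered Gaussian coefficients. Our passage from counting to generalization follows the compression argument of Littlestone and Warmuth [17]. The new ingredient is the comparison with small subsamples in Theorem 1.

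## 2 The theoretical framework for smooth learning problems

Let $F$ be a distribution on a standard Borel space $Z$, and let $Q:Z\times\mathbb R^d\to(-\infty,\infty]$ be a Borel loss. We assume only that, for every $z$, the set $U_z=\{\alpha:Q(z,\alpha)<\infty\}$ is open and $Q(z,\cdot)$ is $C^2$ on it. For a training set $z_1,\dots,z_l$ and weights $\xi\in[0,1]^l$, put

$$R_{emp}(\alpha)=\frac1l\sum_{j=1}^lQ(z_j,\alpha),\qquad R_\xi(\alpha)=\frac1l\sum_{j=1}^l\xi_jQ(z_j,\alpha).$$

The weights are independent of each other and of the examples, and have densities bounded by a number $\phi$. For instance, they may be uniform on $[1-1/l,1]$, with $\phi=l$.

When $Q\ge0$, the expected risk is $R(\alpha)=\int Q(z,\alpha)\,dF(z)$. The *risk with tolerance* $\tau\in(0,1)$ is

$$R_\tau(\alpha)=\inf\left\{\int w(z)Q(z,\alpha)\,dF(z):\ 0\le w\le1,\ \int w\,dF\ge1-\tau\right\},$$

where $0\cdot\infty=0$. As in [1], it is finite if an infinite loss has probability less than $\tau$, and infinite if that probability exceeds $\tau$. Some tolerance is needed: even for the squared loss, $R$ itself cannot be minimized uniformly over all distributions [18].

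**Definition 1.** *A point $\alpha\in\bigcap_jU_{z_j}$ is a* regular stationary point *if $\nabla R_\xi(\alpha)=0$ and $\nabla^2R_\xi(\alpha)$ is invertible. It is a* regular minimum *if this Hessian is also positive definite.*

Two cases are treated together:

- **(S)** $X(\xi)$ is the set of regular stationary points, and $h_0=4d$.
- **(M)** $X(\xi)$ is the set of regular minima, and $h_0=d(d+3)/2$.

For $B\subset\{1,\dots,l\}$, let $X_B(\eta)$ be the corresponding set for the subsample $z_B$ with weights $\eta$. Our measure of capacity is

$$N(z_B)=\int_{[0,1]^B}|X_B(\eta)|\,d\eta. \tag{1}$$

Regular points are isolated. Hence these sets are countable, and the counts are measurable by the Lusin–Novikov theorem.

Regularity can always be enforced. Attach to each example an independent vector $v$ having a density, and add $\kappa|\alpha-v|^2$ to its loss, with $\kappa>0$ arbitrarily small. By Sard's theorem, all stationary points are then almost surely regular.

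The usual growth function is a special case of this count. Take the loss of [1] for the classifiers $\operatorname{sign}\langle\alpha,x\rangle$, and add $\kappa(|\alpha|^2-\ln|\langle\alpha,x\rangle|)$. On each cell of the arrangement of hyperplanes $\langle\alpha,x_j\rangle=0$ where $R_\xi$ is finite, it is strongly convex and diverges at the boundary. Thus $X(\xi)$ contains exactly one point for each classification with finite empirical risk.

We shall use three known facts.

**Area formula** [19]. If $g$ is a $C^1$ map from an open subset of $\mathbb R^r$ to $\mathbb R^r$, $E$ is a Borel subset of its domain, and $W\ge0$ is Borel, then

$$\int_{\mathbb R^r}\sum_{s\in E,\ g(s)=y}W(s)\,dy=\int_EW(s)\,|\det g'(s)|\,ds.$$

**Remez inequality** [20]. If $K\subset\mathbb R^k$ is a convex body, $E\subset K$ has positive volume, and $p$ is a polynomial of degree at most $r$, then $\max_K|p|\le(4k\operatorname{vol}K/\operatorname{vol}E)^r\sup_E|p|$. Taking for $E$ the set where $|p|$ is at most twice its average gives

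$$\operatorname{vol}(K)\max_K|p|\le2(8k)^r\int_K|p|. \tag{2}$$

**Carathéodory reduction.** For vectors $a_j$ and numbers $\xi_j\ge0$, there are $\eta_j\ge0$ with $\sum\eta_ja_j=\sum\xi_ja_j$ and $\sum\eta_j\le\sum\xi_j$, such that the $a_j$ with $\eta_j>0$ are linearly independent. Indeed, one can take a basic optimal solution of the linear program that minimizes $\sum\eta_j$.

## 3 An extension of the growth function to unbounded loss functions

Fix a training set and an integer $h$ with $h_0\le h\le l$. For $\alpha\in U=\bigcap_jU_{z_j}$ write

$$\psi_j(\alpha)=\nabla Q(z_j,\alpha),\qquad H_\alpha(\xi)=\sum_j\xi_j\psi_j'(\alpha),\qquad V_\alpha=\Big\{\xi\in\mathbb R^l:\sum_j\xi_j\psi_j(\alpha)=0\Big\}.$$

The linear space $V_\alpha$ consists of the weights that make $\alpha$ stationary. The idea is to keep $\alpha$ fixed and move inside $V_\alpha$ to nonnegative weights supported on $h$ examples, while controlling both volume and Jacobian.

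Let $I$ be a set of $r\le d$ indices, with complement $J$. Denote by $Y_I$ the set of $\alpha\in U$ such that

- $(\psi_i(\alpha))_{i\in I}$ is a basis of the span of all the $\psi_j(\alpha)$, and
- $H_\alpha(\xi)$ is invertible for some $\xi\in V_\alpha$.

For $\alpha\in Y_I$ write $\psi_j(\alpha)=\sum_{i\in I}c_{ij}(\alpha)\psi_i(\alpha)$ for $j\in J$. Then $\xi\in V_\alpha$ if and only if $\xi_I=-c(\alpha)\xi_J$. For $B\supset I$ put

$$K_{\alpha,B}=\{\eta\in V_\alpha\cap[0,1]^l:\ \eta_j=0\text{ for }j\notin B\}.$$

On subsets of $V_\alpha$ whose coordinates outside $B$ are fixed, volumes and integrals refer to Lebesgue measure in the coordinates $B\setminus I$.

Three lemmas are needed. The first is a counting formula that remains valid when the gradients do not span $\mathbb R^d$.

**Lemma 1.** *There are a $\sigma$-finite measure $\nu$ on $Y_I$ and matrices $S_\alpha\in\mathbb R^{r\times d}$, $T_\alpha\in\mathbb R^{d\times r}$, Borel in $\alpha$, with the following property. Put $D_\alpha(\xi)=\det(S_\alpha H_\alpha(\xi)T_\alpha)$. For every $\xi_J\in\mathbb R^J$ and every Borel $W\ge0$,*

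$$\int_{\mathbb R^I}\ \sum_{\alpha\in Y_I:\ \xi\in V_\alpha}W(\alpha,\xi)\,d\xi_I=\int_{Y_I}W(\alpha,\xi^\alpha)\,|D_\alpha(\xi^\alpha)|\,d\nu(\alpha), \tag{3}$$

*where $\xi^\alpha=(-c(\alpha)\xi_J,\ \xi_J)$.*

*Proof.* For $\alpha\in Y_I$, the function $\det H_\alpha(\xi^\alpha)$ is a nonzero polynomial in $\xi_J$. It is therefore nonzero at some rational vector $q$. If $r=0$, this shows that $Y_I$ is countable, and (3) holds with the counting measure and $D_\alpha=1$.

Let $r\ge1$, and let $\Psi_I,\Psi_J$ be the matrices with columns $\psi_i$, $i\in I$, and $\psi_j$, $j\in J$. On the open set $O\subset U$ where $\Psi_I$ has rank $r$, define

$$S=(\Psi_I^\top\Psi_I)^{-1}\Psi_I^\top,\qquad c=S\Psi_J.$$

This extends $c$ to a $C^1$ function on $O$.

For rational $q$, consider the solutions $(\alpha,s)\in O\times\mathbb R^r$ of $\Psi_I(\alpha)s+\Psi_J(\alpha)q=0$ at which $H_\alpha(s,q)$ is invertible. By the implicit function theorem they form a countable union of graphs $\alpha=\chi(s)$, with $\chi$ of class $C^1$ on an open subset of $\mathbb R^r$. Each $\chi$ is injective, since $\alpha$ determines $s$.

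As $q$ varies, the images of these maps cover $Y_I$, and $Y_I$ is the part of their union where the gradients have rank $r$. Hence $Y_I$ is a countable disjoint union of Borel sets $\chi_n(E_n)$. Let $\nu$ be the sum of the images of Lebesgue measure on the sets $E_n$, and put $T_\alpha=\chi_n'(s)$ at $\alpha=\chi_n(s)$.

The $C^1$ map $(\Psi_J-\Psi_Ic)\circ\chi_n$ vanishes on $E_n$, so its derivative vanishes almost everywhere on $E_n$. At such points, multiplication by $\xi_J$ gives

$$H_\alpha(\xi^\alpha)\,T_\alpha=\Psi_I(\alpha)\,\partial_s\big[c(\chi_n(s))\xi_J\big].$$

Multiplying on the left by $S_\alpha$ shows that $s\mapsto-c(\chi_n(s))\xi_J$ has absolute Jacobian $|D_\alpha(\xi^\alpha)|$. Apply the area formula to this map on $E_n$ and sum over $n$. □

Note that $D_\alpha$ is a homogeneous polynomial of degree $r$. The next two lemmas select the subsample in cases (S) and (M), respectively.

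**Lemma 2.** *Let $h\ge4d$, $\alpha\in Y_I$ and $\xi\in V_\alpha\cap(0,1]^l$. Suppose that $H_\alpha(\xi)$ is invertible and that*

$$|c_{ij}(\alpha)|\,\xi_j\le\xi_i\qquad(i\in I,\ j\in J). \tag{4}$$

*Then there is a set $B\supset I$ of size $h$ such that:*

1. *$|D_\alpha(\xi)|\le(2el^2)^r\max_{K_{\alpha,B}}|D_\alpha|$;*
2. *$\det H_\alpha$ does not vanish identically on $K_{\alpha,B}$;*
3. *some $\zeta\in(h+1)l\,K_{\alpha,B}$ satisfies $\zeta_j\ge\xi_j$ for all $j\in B$.*

*Proof.* Apply the Carathéodory reduction to $\sum_{j\in J}\xi_j\psi_j(\alpha)$. This gives $\eta_J\ge0$ with at most $r$ nonzero entries, whose sum is at most $l-r$. Put $\eta_I=\xi_I$. Then $\eta\in V_\alpha$, and its support $B_0$ contains $I$ and has at most $2r$ elements.

For $j\in J$, let $v_j\in V_\alpha$ have coordinate $\xi_j$ at $j$ and zero at the other indices of $J$. Then $\xi=\sum_{j\in J}v_j$, and (4) gives $\eta+v_j\ge0$. All coordinates of $\eta$ and $\eta+v_j$ are at most $l$ (when $r=0$ we have $\eta=0$). Thus both vectors belong to $lK_{\alpha,B_0\cup\{j\}}$.

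Let $p$ be a homogeneous polynomial of degree $k\ge1$ on $V_\alpha$, with symmetric multilinear form $\tilde p$. Expanding $p(\sum_jv_j)$, we find indices $j_1,\dots,j_k$ such that

$$|p(\xi)|\le l^k\,|\tilde p(v_{j_1},\dots,v_{j_k})|.$$

A finite difference of order $k$ of $p$ does not depend on its base point. With base point $k\eta$ it gives

$$k!\,\tilde p(v_{j_1},\dots,v_{j_k})=\sum_{E\subset\{1,\dots,k\}}(-1)^{k-|E|}\,p\Big(k\eta+\sum_{t\in E}v_{j_t}\Big).$$

Each argument on the right is a sum of $k$ vectors of the form $\eta$ or $\eta+v_{j_t}$. It therefore lies in $klK_{\alpha,B'}$, where $B'=B_0\cup\{j_1,\dots,j_k\}$. Consequently

$$|p(\xi)|\le l^k\,\frac{2^k(kl)^k}{k!}\max_{K_{\alpha,B'}}|p|\le(2el^2)^k\max_{K_{\alpha,B'}}|p|. \tag{5}$$

Apply (5) to $p=\det H_\alpha$ and, if $r\ge1$, to $p=D_\alpha$. Together these use at most $2r+d+r\le4d$ indices. Any set $B$ of size $h$ containing them has properties 1 and 2. Property 3 holds with $\zeta=\eta+\sum_{j\in B\setminus I}(\eta+v_j)$. □

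**Lemma 3.** *Let $h\ge d(d+3)/2$ and $\alpha\in U$, and put $a_j=(\psi_j(\alpha),\psi_j'(\alpha))$. There are linear maps $\Theta_B:\mathbb R^{B^c}\to\mathbb R^B$, depending only on the $a_j$, with the following property. For every $\xi\in[0,1]^l$ there is a set $B$ of size $h$ such that $(a_j)_{j\in B}$ spans all the $a_j$ and*

$$\eta:=\xi_B+\Theta_B\xi_{B^c}\in[0,l]^B,\qquad\sum_{j\in B}\eta_ja_j=\sum_{j=1}^l\xi_ja_j.$$

*Proof.* Since Hessians are symmetric, the $a_j$ lie in a space of dimension $d(d+3)/2$. The integer $t+\operatorname{rank}\{a_j:j>t\}$ is at most $h$ for $t=0$, equals $l$ for $t=l$, and increases by steps of $0$ or $1$. Let $t$ be the first value at which it equals $h$.

Consider sets $B=\{1,\dots,t\}\cup B_0$, where $B_0\subset\{t+1,\dots,l\}$ indexes a basis of the span of $\{a_j:j>t\}$. Let $\Theta_B\xi_{B^c}$ be the coordinates of $\sum_{j\notin B}\xi_ja_j$ in this basis, extended by zeros. For all other sets put $\Theta_B=0$.

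Given $\xi$, apply the Carathéodory reduction to $\sum_{j>t}\xi_ja_j$ and extend its support to such a basis $B_0$. The resulting $B$ has the stated properties. □

We can now prove the main result. It holds for every training set, since only the weights are random.

**Theorem 1.** *In either case (S) or (M), let $h_0\le h\le l$. For every Borel set $A\subset\mathbb R^d$,*

$$\mathbf E_\xi|X(\xi)\cap A|\le(4\phi hl^2)^h\sum_{|B|=h}\int_{[0,1]^B}|X_B(\eta)\cap A|\,d\eta. \tag{6}$$

*In particular,*

$$\mathbf E_\xi|X(\xi)|\le(11\phi l^3)^h\max_{|B|=h}N(z_B). \tag{7}$$

*Proof.* For $I\subset B$ with $|I|\le d$ and $|B|=h$, let $G_{I,B}$ be the set of pairs $(\alpha,\xi)$ such that $\xi\in(0,1]^l$, $\alpha\in X(\xi)\cap Y_I$, and $B$ satisfies the conclusions of Lemma 2 in case (S), or of Lemma 3 in case (M). These conclusions are semialgebraic conditions on $\xi$ and finitely many Borel functions of $\alpha$, so $G_{I,B}$ is Borel.

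Every pair with $\xi\in(0,1]^l$ and $\alpha\in X(\xi)$ lies in some $G_{I,B}$. In case (S), choose $I$ so that the vectors $\xi_i\psi_i(\alpha)$, $i\in I$, form a basis of maximal volume for the span of the gradients. Cramer's rule gives (4), and Lemma 2 supplies $B$. In case (M), take $B$ from Lemma 3 and choose $I\subset B$ indexing a basis of that span.

Now fix $I$, $B$, a point $\alpha\in Y_I$ and the coordinates $\xi_{B^c}$. Let $\Gamma$ be the set of $\xi$ with these coordinates for which $(\alpha,\xi)\in G_{I,B}$. Let $K^*_{\alpha,B}$ be the part of $K_{\alpha,B}$ where $H_\alpha$ is invertible in case (S), or positive definite in case (M). We claim that

$$\int_\Gamma|D_\alpha|\le(2hl^2)^h\int_{K^*_{\alpha,B}}|D_\alpha|. \tag{8}$$

We may assume that $\Gamma$ is nonempty.

*Case (S).* Choose $\xi^0\in\Gamma$, with its vector $\zeta$ from property 3. For every $\xi\in\Gamma$, the vector $\zeta+\xi-\xi^0$ belongs to $V_\alpha$, vanishes outside $B$, and has coordinates in $[0,2hl]$. Hence

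$$\operatorname{vol}\Gamma\le(2hl)^{h-r}\operatorname{vol}K_{\alpha,B}.$$

Since $\zeta$ is positive on $B$, the set $K_{\alpha,B}$ is a convex body of dimension $h-r\ge1$. By property 2 it differs from $K^*_{\alpha,B}$ by a null set. Property 1 and (2) now give (8) with the constant

$$(2el^2)^r(2hl)^{h-r}\cdot2(8h)^r=2(8el)^r(2hl)^h.$$

This suffices, because $l\ge4$ implies $2(8el)^r\le(44l)^d\le l^{4d}\le l^h$.

*Case (M).* Since $\xi_{B^c}$ is fixed, the map $\xi\mapsto\eta$ of Lemma 3 is a translation on $\Gamma$. It preserves the weighted gradient and the weighted Hessian, and therefore also $D_\alpha$. Its image lies in $lK^*_{\alpha,B}$. Homogeneity gives (8) with the constant $l^{h-r}l^r=l^h$.

To conclude, let $p_j$ be the density of $\xi_j$. The joint density of $\xi$ is at most $\phi^h\prod_{j\notin B}p_j(\xi_j)$. By (3), Tonelli's theorem and (8),

$$\mathbf E_\xi\big|\{\alpha\in A:(\alpha,\xi)\in G_{I,B}\}\big|\le\phi^h(2hl^2)^h\int_{Y_I\cap A}\Big(\int_{K^*_{\alpha,B}}|D_\alpha|\Big)\,d\nu(\alpha).$$

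Apply (3) again, this time to weights that vanish outside $B$. It identifies the last double integral with

$$\int_{[0,1]^B}|X_B(\eta)\cap Y_I\cap A|\,d\eta.$$

Each $B$ contains at most $2^h$ sets $I$, so summing over $I$ and $B$ proves (6). Inequality (7) follows from $\binom lh\le(el/h)^h$ and $4e<11$. □

In case (S) the symmetry of $\psi_j'$ was never used. The theorem therefore also holds for the nondegenerate zeros of weighted sums of arbitrary $C^1$ vector fields, such as estimating equations.

From now on the examples are independent with distribution $F$, unless a fixed training set is specified. Write $N=N(z_1,\dots,z_h)$ and $\hat N=\max_{|B|=h}N(z_B)$.

**Theorem 2.** *Let $h_0\le h<l$ and $M\in(0,\infty]$, and put*

$$C_l=(11\phi l^3)^h\,\mathbf E\big[N\,\mathbf 1_{\{N\le M\}}\big].$$

*For every Borel function $u:Z\times\mathbb R^d\to[0,1]$ and every $\varepsilon>0$,*

$$\mathbf P\left\{\hat N\le M,\ \exists\,\alpha\in X(\xi):\ \Big|\frac1l\sum_{j=1}^lu(z_j,\alpha)-\int u(z,\alpha)\,dF\Big|>\varepsilon+\frac hl\right\}\le2C_l\,e^{-2l\varepsilon^2}. \tag{9}$$

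*If $Q\ge0$, then for all $\tau,\varepsilon\in(0,1)$,*

$$\mathbf P\left\{\hat N\le M,\ \exists\,\alpha\in X(\xi):\ R_{emp}(\alpha)<(1-\varepsilon)\Big(1-\frac hl\Big)R_\tau(\alpha)\right\}\le C_l\,e^{-(l-h)\tau\varepsilon}. \tag{10}$$

*The same bounds hold for the expected number of such points $\alpha$, counted on the event $\hat N\le M$.*

*Proof.* Let $A$ be the set of all $\alpha\in\mathbb R^d$ satisfying the deviation inequality in (9) or (10). Suppose that for each $B$ of size $h$ we have $A\subset A_B$, where $A_B$ depends only on $z_{B^c}$ and $\mathbf P\{\alpha\in A_B\}\le p$ for every fixed $\alpha$.

Apply (6) given the examples. In the term indexed by $B$, replace $A$ by $A_B$, and the event $\hat N\le M$ by $N(z_B)\le M$. The set $X_B(\eta)$ is independent of $z_{B^c}$, so this term has expectation at most $p\,\mathbf E[N\mathbf 1_{\{N\le M\}}]$. The expected count, and hence the probability, is at most $pC_l$. It remains to find $A_B$ and $p$.

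For (9), define $A_B$ by

$$\Big|\sum_{j\notin B}\Big(u(z_j,\alpha)-\int u(z,\alpha)\,dF\Big)\Big|>l\varepsilon.$$

Hoeffding's inequality gives $p=2e^{-2l\varepsilon^2}$.

For (10), put $n=l-h$ and define $A_B$ by $\sum_{j\notin B}Q(z_j,\alpha)<(1-\varepsilon)nR_\tau(\alpha)$. Fix $\alpha$ and let $Y=Q(z,\alpha)$. If $\mathbf P\{Y=\infty\}\ge\tau$, the sum is finite with probability at most $e^{-n\tau}$. If $\mathbf P\{Y>0\}\le\tau$, then $R_\tau(\alpha)=0$ and $\alpha\notin A_B$.

Otherwise there is $s\in(0,\infty)$ with $\mathbf Ee^{-sY}=1-\tau$. Taking $w=e^{-sY}$ in the definition of $R_\tau$ gives

$$R_\tau(\alpha)\le\mathbf E\,Ye^{-sY}\le\frac1s\,\mathbf E(1-e^{-sY})=\frac\tau s.$$

Markov's inequality for $\exp(-s\sum_{j\notin B}Q(z_j,\alpha))$ then yields

$$\mathbf P\{\alpha\in A_B\}\le e^{(1-\varepsilon)n\tau}(1-\tau)^n\le e^{-n\tau\varepsilon}.\qquad\square$$

Inequality (10) is the counterpart, for general losses, of the explicit bound in [1]. In (9) the class $\{u(\cdot,\alpha)\}$ may have infinite VC dimension. Both bounds cover all points of $X(\xi)$ at once, so they do not depend on which of these points an algorithm finds.

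The dichotomy for the growth function now takes the following form.

**Theorem 3.** *Let $F$ have no atoms and let the weights be uniform on $[0,1]$. In either case (S) or (M), the following are equivalent:*

1. *$\mathbf E|X(\xi)|$ is finite for one sample size $h\ge h_0$.*
2. *$\mathbf E|X(\xi)|$ is bounded by a polynomial in $l$ for all large $l$.*
3. *For every $\varepsilon>0$, the expected number of $\alpha\in X(\xi)$ at which the empirical and true means of $u(\cdot,\alpha)$ differ by more than $\varepsilon$ tends to zero as $l\to\infty$, uniformly over Borel $u$ with values in $[0,1]$.*

*Proof.* Statement 1 implies 2 by taking expectations in (6), and implies 3 by Theorem 2 with $M=\infty$. Clearly 2 implies 1.

Assume 3. Divide $Z$ into $2l$ sets of equal probability, and consider the indicators $u$ of the $\binom{2l}l$ unions of $l$ of these sets. Every training set is contained in one such union, and for its indicator the two means differ by $1/2$ at every $\alpha$. Thus $\mathbf E|X(\xi)|$ is at most $\binom{2l}l$ times the supremum over $u$ in statement 3 with $\varepsilon=1/4$. This is finite for large $l$. □

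For consistency of the minimizer, a logarithmic moment of $N$ is enough.

**Corollary 1.** *Let $Q\ge0$, let the weights be uniform on $[1-1/l,1]$, and suppose that $\mathbf E(\ln^+N)^h<\infty$ for some $h\ge h_0$. Let $\hat\alpha_l$ be a global minimizer of $R_\xi$ that is regular with probability tending to one. Then for every $\tau\in(0,1)$ and $\gamma>0$,*

$$\mathbf P\Big\{R_\tau(\hat\alpha_l)>\inf_\alpha R(\alpha)+\gamma\Big\}\to0.$$

*Proof.* Fix $\varepsilon\in(0,1)$ and take $M=e^{l\tau\varepsilon/2}$. The moment condition gives $\mathbf P\{\hat N>M\}\le l^h\,\mathbf P\{\ln N>l\tau\varepsilon/2\}\to0$. The right side of (10) also tends to zero, since $C_l\le(11l^4)^hM$. Hence, for any fixed $\alpha_0$ and with probability tending to one,

$$(1-\varepsilon)\Big(1-\frac hl\Big)\Big(1-\frac1l\Big)R_\tau(\hat\alpha_l)\le R_\xi(\hat\alpha_l)\le R_{emp}(\alpha_0).$$

The last term converges to $R(\alpha_0)$. Choose $\alpha_0$ nearly optimal and $\varepsilon$ small. □

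The subsample size in Theorem 1 is optimal in case (M), and optimal within a factor of two in case (S).

**Proposition 1.** *No inequality of the form (6), with any finite constant, holds for all losses when $h<d(d+3)/2$ in case (M), or when $h<2d$ in case (S).*

*Proof.* Use weights uniform on $[0,1]$. For (M), put $m=d(d+3)/2$. The pairs $(g,H)$ with $g\in\mathbb R^d$, $H$ symmetric and $\operatorname{tr}H=1$ form an affine space of dimension $m-1$. Choose in it a simplex, with vertices $(g_j,H_j)$ for $j=1,\dots,m$, whose interior contains the compact set defined by $|g|\le1$ and $H\succeq0$. Take the $m$ losses $\langle g_j,\alpha\rangle+\frac12\langle\alpha,H_j\alpha\rangle$ on the open unit ball.

Suppose that a combination with nonnegative weights summing to one has a regular minimum $\alpha$. Its coefficients satisfy $H\succ0$ and $g=-H\alpha$, so $|g|\le1$. Thus $(g,H)$ is interior to the simplex, and all $m$ weights are positive. On the other hand, all weights for which $(g,H)$ is close to $(0,\mathrm{Id}/d)$ give a regular minimum. For $l=m$, $h<m$ and $A=\mathbb R^d$, the left side of (6) is positive and the right side is zero.

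For (S), take the $2d$ losses $\alpha_i^2\pm\alpha_i$ on $(-1/4,1/4)^d$. A regular stationary point requires both losses for every coordinate, and one exists when all weights are nearly equal. □

The exponent $O(d)$ in case (S) also has the right order. In the linear classification example of Section 2, with no region of high reliability and inputs in general position, $|X(\xi)|$ is of order $l^{d-1}$ while $N\le2^h$.

## 4 More practical conditions on the loss function

The quantity (1) involves a number of examples that does not grow with $l$. It can often be bounded without knowing $F$.

Suppose first that no weighted sum of $d(d+3)/2$ losses has more than one local minimum. Then $N\le1$ in case (M). With weights uniform on $[1-1/l,1]$, inequality (9) shows that for any given $u$, with probability at least $1-\delta$, the deviation at every regular minimum is

$$O\left(\sqrt{\frac{d^2\ln l+\ln(1/\delta)}{l}}\right).$$

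Thus the absence of spurious minima on small training sets already implies generalization on large ones. For convex losses case (S) applies with $N\le1$, and $d^2$ can be replaced by $d$.

A second condition covers many nonconvex models. Recall that the real field with the exponential function and all restricted analytic functions is *o-minimal* [21]. Every function built from these by finitely many arithmetic operations, logarithms, compositions and case distinctions is definable in it. In an o-minimal structure every discrete definable set is finite, and the finite members of a definable family have uniformly bounded cardinality [22, Chapter 3].

**Corollary 2.** *Let $Z\subset\mathbb R^n$ and let $Q$ be definable in an o-minimal expansion of the real field. There is a constant $N_0$, depending only on $Q$, such that for every training set of size $l\ge4d$ the expected number of regular stationary points of $R_\xi$ is at most*

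$$N_0\,(11\phi l^3)^{4d}. \tag{11}$$

*For $l>4d$ and every distribution $F$, Theorem 2 holds with $h=4d$, $M=\infty$ and $C_l$ replaced by (11).*

*Proof.* For $|B|=4d$, the sets $X_B(\eta)$ form a definable family with parameters $(z_B,\eta)$. They are discrete, so their cardinalities are bounded by a constant $N_0$. Apply Theorems 1 and 2. □

The corollary applies to networks of fixed architecture with sigmoidal, softplus or softmax units, under squared or logarithmic loss, and to likelihoods of Gaussian mixtures. It also applies when each $Q(z_j,\cdot)$ is a multiple of a Gaussian density. Take any mixture of $l$ Gaussians in $\mathbb R^d$, and multiply its proportions by independent factors uniform on $[1-\theta,1]$. The expected number of nondegenerate modes is then $O_d\big((l^3/\theta)^{4d}\big)$. For comparison, the worst-case bound obtained from Khovanskii's theory of fewnomials is exponential in $l^2$ [23, 24].

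Finally, the random weights cannot be removed from either application. The first construction below is in the spirit of [25], and the second is in the spirit of [11].

**Proposition 2.** *With equal weights the following occur.*

1. *For every sequence of positive integers $k_p$ there is an analytic definable loss with $d=1$ such that, for each $p\ge1$, some training set of size $2^p$ gives at least $k_p-1$ regular stationary points.*
2. *For every $l$ and $L>0$ there are a distribution and a finite, nonnegative, strictly convex $C^2$ loss with $d=2$ such that $\inf R\le2$, while the empirical minimizer $\hat\alpha$ always has $R_{emp}(\hat\alpha)\le1$ and $R_{1/2}(\hat\alpha)\ge L$.*

*Proof.* For 1, define on $[0,1]\times(0,\pi)$

$$Q(z,\alpha)=\sum_{n\ge1}a_n\cos(2^{n+1}\pi z)\cos(k_n\alpha).$$

For $l=2^p$ and $z_j=j/l$ we get $R_{emp}(\alpha)=\sum_{n\ge p}a_n\cos(k_n\alpha)$. Let $a_n>0$ decrease so fast that the series is entire and that, for each $p$, the $k_p-1$ regular stationary points of $\cos(k_p\alpha)$ persist when the later terms are added. Then $Q$ is a restricted analytic function, hence definable.

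For 2, let $F$ be uniform on $4l$ points of $[0,1]$ that are linearly independent over $\mathbb Q$. Distinct multisets $S$ of $l$ such points have distinct means $m_S$. Choose $\delta\in(0,1)$ smaller than the squared difference of any two distinct means. For $\alpha=(x,y)$ put

$$Q(z,\alpha)=(x-z)^2+\big(e^{x^2-y}-1-x^2+y\big)+\frac{4L}{\delta^3}\sum_{S\not\ni z}\big(\delta+2m_Sx-m_S^2-y\big)_+^3.$$

All three terms are nonnegative and $C^2$. The first two add up to $e^{x^2-y}$ plus an affine function, and the third is convex. Hence $Q(z,\cdot)$ is strictly convex.

For the training set $S$, the average of the first two terms is minimized at $(m_S,m_S^2)$, with value at most $1$. At this point the third term vanishes for $z\in S$ and equals $4L$ for $z\notin S$. The point is therefore the empirical minimizer. Since $z\notin S$ has probability at least $3/4$, its risk with tolerance $1/2$ is at least $L$. At $(0,\delta)$ the third term always vanishes and the loss is at most $2$. □

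Theorem 1 concerns points in the interior of the region of finite loss, so hard constraints must be represented by a barrier, as in Section 2. We have not determined the best exponent in (11), which in general lies between $d-1$ and $12d$ for fixed $\phi$.
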